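# Nonpolynomial Matrix Models and the Absence of Exact Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one-matrix models with a term $|\lambda|^\kappa$ in the potential obey the exact equations that govern polynomial models. For a Gaussian potential perturbed by such a term, with $\kappa>0$ not an even integer, we prove that there is no finite string equation for all but countably many values of the Gaussian coupling. For irrational $\kappa$ the recursion coefficients are even algebraically independent functions of that coupling. We then consider multicritical points, where a bounded spectral density vanishes as $|\lambda|^{\kappa-1}$ at the origin. For every noninteger $\kappa>1$ and any number of flavors, no microscopic scaling limit of the wave functions or of the density satisfies an algebraic differential equation, linear or nonlinear. This holds in both the unitary and the chiral ensemble. For odd $\kappa$, in contrast, the wave functions obey a linear equation.

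## 1 Introduction

Matrix models with a polynomial potential are solved through two kinds of exact equations. The recursion coefficients $r_n$ of the orthogonal polynomials obey a string equation, a polynomial relation between $n$ and a fixed number of neighboring coefficients [3]. This is the source of the discrete and continuous Painlevé equations in the subject [4, 5]. In addition, the wave functions obey a linear differential equation that survives the microscopic limit. It produces the Bessel kernel at a generic origin, and kernels of the Painlevé II hierarchy when the density vanishes there like $\lambda^{2m}$ [6–9].

Akemann and Vernizzi [1] and Janik [2] showed that nonpolynomial terms lead to critical points with $\rho(\lambda)\sim|\lambda|^{\kappa-1}$ for real $\kappa$. Their motivation was the chiral phase transition in QCD, whose mean field exponent corresponds to $\kappa=4/3$. Neither kind of exact equation could be found. Ref. [1] obtained only the large-$n$ form of the string equation and suggested that the exact one might involve all earlier coefficients. Both papers left open the exact differential equation for the critical wave functions.

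The same obstacle is familiar for Freud weights $e^{-|\lambda|^\kappa}$, whose asymptotics had to be derived without a string equation [10, 11]. It is known that a finite *linear* relation between the orthogonal polynomials and their derivatives forces the weight to be semiclassical [12]. That does not exclude nonlinear equations, nor equations that appear only in a scaling limit.

We prove that these equations do not exist. For the Gaussian potential plus $g|\lambda|^\kappa$ at generic coupling, a finite string equation exists exactly when $\kappa$ is an even integer. The suggestion of [1] is correct for rational $\kappa$, while for irrational $\kappa$ there is no algebraic relation at all. At a critical point with noninteger $\kappa>1$, the limiting wave functions and the microscopic density satisfy no algebraic differential equation of any order. We are not aware of an earlier result of this kind for a random matrix scaling limit.

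The proofs rest on the fact that algebraic differential equations are preserved by the Stokes phenomenon. For a polynomial potential the Stokes factors generate a finite dimensional group. For a nonpolynomial one, different branches of $\lambda^\kappa$ produce incompatible Stokes factors, and the group becomes infinite dimensional. Using large groups to exclude differential equations is the idea of parameterized differential Galois theory [14, 15]. Section 4 is modeled on Cassidy's theorem on differential subgroups of $SL_2$ [13], although we argue directly. The argument for irrational exponents is in the spirit of Ramis and Sibuya [16].

The paper is organized as follows. Section 2 defines the model and states the results. Section 3 contains a lemma on functions in sectors, which Section 4 applies to the multicritical wave functions. Section 5 reduces the string equation to a question about the fractional Laplacian on an interval, and Section 6 answers that question. Section 7 contains our conclusions, and the Appendix gives the large-$N$ estimates at criticality.

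## 2 The model and the main results

The unitary ensemble of [1] has the weight

$$
w(\lambda)=|\lambda|^{2\alpha}\prod_{f=1}^{N_f}(\lambda^2+m_f^2)\,e^{-NV(\lambda)},\qquad
V(\lambda)=\sum_{j=1}^{d_p}\frac{g_{2j}}{2j}\lambda^{2j}+\sum_{j=1}^{d_{np}}h_j|\lambda|^{\kappa_j}.
\tag{2.1}
$$

Here $\alpha>-\frac12$, $\kappa_j>1$, and the highest power has a positive coefficient. The orthonormal polynomials satisfy $\lambda p_n=r_{n+1}p_{n+1}+r_np_{n-1}$. The wave functions are $\sqrt w\,p_n$, and $K_N$ denotes the kernel built from the first $N$ of them.

By a *finite string equation* we mean an identity

$$F(n,r_n,\dots,r_{n+k})=0,$$

with $F$ a nonzero complex polynomial, valid for all $n$ in some infinite arithmetic progression. This allows for terms such as $(-1)^n$. The simplest nonpolynomial model, with $N$ absorbed into the couplings, is

$$
w_t(\lambda)=e^{-t\lambda^2-g|\lambda|^\kappa},\qquad t>0.
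\tag{2.2}
$$

Here we allow any $\kappa>0$, and $g\neq0$ is fixed, with $g>0$ if $\kappa\ge2$.

**Theorem 1.** *For the weight (2.2) the following are equivalent.*

*(a) $\kappa$ is an even integer.*

*(b) A finite string equation exists for uncountably many $t$. The equation may depend on $t$ in any way.*

*(c) There are $k,d$ and an infinite arithmetic progression such that, for each $n$ in it, some nonzero polynomial $F_n$ of degree at most $d$ satisfies $F_n(t,r_n,\dots,r_{n+k})=0$ for all $t>0$.*

**Corollary 2.** *Fix $N$, $N_f$ and the exponents in (2.1), with $d_p\ge1$ and some $\kappa_j$ not an even integer. The parameters $(g_{2j},h_j,\alpha,m_f)$ that admit a finite string equation form a set of Lebesgue measure zero.*

The next result concerns equations whose length may grow with $n$.

**Theorem 3.** *Consider the weight (2.2). If $\kappa$ is rational, then for every large $n$ there is a nontrivial polynomial relation among $t,r_1,\dots,r_n$, coming from one linear recursion for the moments. If $\kappa$ is irrational, the functions $r_1(t),r_2(t),\dots$ are algebraically independent over $\mathbb C(t)$.*

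A function is *differentially algebraic* if it satisfies a nonzero polynomial differential equation with constant coefficients. Such functions form a differential field, and admitting them as coefficients gives nothing new. They include powers, exponentials, Bessel functions and Painlevé transcendents. All other functions are called *hypertranscendental*. Two functions are *differentially independent* if they and all their derivatives are algebraically independent.

To describe a critical point, assume that the macroscopic (equilibrium) density of $V$ is bounded and that

$$
\rho(\lambda)\sim\rho_0|\lambda|^{\kappa-1}\quad(\lambda\to0),\qquad \rho_0>0,\quad \kappa>1,\quad \kappa\notin2\mathbb N .
\tag{2.3}
$$

The critical densities of [1, 2] have this form. Those of polynomial models correspond to odd $\kappa$. We set

$$\delta=\Big(\frac{\kappa}{\pi\rho_0N}\Big)^{1/\kappa},\qquad \lambda=\delta\xi,\qquad m_f=\delta\hat m_f,$$

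with $\hat m_f>0$ fixed. Of the two wave functions with indices $N-1$ and $N$, let $\psi_1^{(N)}(\xi)$ be the odd one and $\psi_2^{(N)}(\xi)$ the even one. We normalize them by $\psi_2^{(N)}\sim|\xi|^\alpha$ at the origin and by

$$
\delta K_N(\delta\xi,\delta\zeta)=\frac{\psi^{(N)}_1(\xi)\psi^{(N)}_2(\zeta)-\psi^{(N)}_2(\xi)\psi^{(N)}_1(\zeta)}{\xi-\zeta}.
$$

**Theorem 4.** *Under these assumptions, every sequence $N\to\infty$ has a subsequence along which $\psi_1^{(N)},\psi_2^{(N)}$ converge locally uniformly on $\xi>0$. Let $\psi_1,\psi_2$ be any such limit.*

*(a) If $\kappa$ is an odd integer, $(\psi_1,\psi_2)$ satisfies a first order linear system with rational coefficients.*

*(b) If $\kappa$ is not an integer, $\psi_1$ and $\psi_2$ are differentially independent.*

In case (b), every rational expression over $\mathbb C(\xi)$ that actually involves the $\psi_j$ or their derivatives is hypertranscendental. This applies to each wave function and to the microscopic density $\psi_1'\psi_2-\psi_1\psi_2'$. It also applies to the density of the chiral ensemble, which by the relation between the two kernels [1] is proportional to $\psi_1'\psi_2-\psi_1\psi_2'+\psi_1\psi_2/\xi$ at shifted $\alpha$. We do not need, and do not prove, uniqueness of the limit.

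Theorem 1 will be deduced from a statement of independent interest. Let $H_s$ be the space of entire functions of exponential type at most $s$ with $\|F\|^2=\int|F(\xi)|^2(1+|\xi|^\kappa)\,d\xi<\infty$, and put

$$
\mathsf k(s)=\sup_{\|F\|\le1}|F(0)|^2=\frac1{2\pi}\Big\langle 1,\big(1+(-\Delta)^{\kappa/2}\big)^{-1}1\Big\rangle_{L^2(-s,s)} .
\tag{2.4}
$$

The operator is taken with zero exterior condition.

**Theorem 5.** *If $\kappa>0$ is not an even integer, $\mathsf k(s)$ is hypertranscendental.*

For $\kappa<2$ one has $2\pi\mathsf k(s)=\int_{-s}^s(1-\mathbb E_xe^{-\tau})\,dx$, where $\tau$ is the exit time of the symmetric $\kappa$-stable process from $(-s,s)$.

Throughout we write $E_+(x)=\begin{pmatrix}1&x\\0&1\end{pmatrix}$ and $E_-(x)=\begin{pmatrix}1&0\\x&1\end{pmatrix}$.

## 3 Functions on wide sectors

Sectors lie on the Riemann surface of the logarithm, and only large $|x|$ matters. A sector is *wide* if its opening exceeds $\pi$. A function is *moderate* in a sector if, in each closed subsector, it is holomorphic and polynomially bounded for large $|x|$. Derivatives and primitives of moderate functions are moderate.

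**Lemma 6.** *(i) (Separation) If $\sum_\lambda f_\lambda(x)e^{\lambda x}=0$ is a finite sum with all $f_\lambda$ moderate in a wide sector, then all $f_\lambda$ vanish.*

*(ii) (Transport) Let two wide sectors intersect in a sector of opening $\pi$. Let $f$ and $\tilde f$ be tuples of functions, moderate in the first and the second sector respectively. Suppose that $f-\tilde f$ is exponentially small in closed subsectors of the intersection. Then $f$ and $\tilde f$ satisfy the same polynomial differential equations. The coefficients may be finite sums of terms $c(x)e^{\lambda x}$, with $c$ moderate in the union.*

*Proof.* Suppose a moderate function is exponentially small in a small sector around a ray $\vartheta$, and that its domain also contains the ray $\vartheta+\pi$ or $\vartheta-\pi$. After division by a power it is bounded in a half-plane, and its logarithmic integral along the boundary is $-\infty$. It therefore vanishes identically.

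For (i), choose such a ray on which the numbers $\operatorname{Re}\lambda e^{i\vartheta}$ are distinct. The coefficient of the dominant exponential is exponentially small near this ray, so it vanishes. Now repeat.

For (ii), part (i) reduces us to equations $\Phi(f)=0$ with moderate coefficients. Then $\Phi(\tilde f)$ is moderate in a wide sector and exponentially small in the intersection, so it vanishes. ∎

We also use the following consequence of the maximum principle. If $f$ is holomorphic on the closed unit disc around a real point $x$ and $|f|\le C|\operatorname{Im}z|^{-M}$ there, with $M\in\mathbb N$, then

$$
|f(z)|\le C_M\,C\qquad\text{for } |z-x|\le\tfrac12 .
\tag{3.1}
$$

Indeed, $|(z-x)^2-1|=2|\operatorname{Im}z|$ on the boundary circle.

## 4 Multicritical wave functions at the origin

For $\operatorname{Im}z\ge0$ define

$$
h(z)=(-iz)^\alpha\prod_f\Big(1-\frac{iz}{\hat m_f}\Big)\exp\Big(-\frac{(-iz)^\kappa}{\sin(\pi\kappa/2)}\Big),
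$$

and let $h^*(z)=\overline{h(\bar z)}$ in the lower half-plane. The only large-$N$ input is the following statement, proved in the Appendix.

**Proposition 7.** *Every sequence $N\to\infty$ has a subsequence along which $\psi_j^{(N)}\to P_j|h|$, with $P_1,P_2$ entire. There are functions $C_1,C_2$, holomorphic off the real axis and continuing analytically across $\mathbb R\setminus\{0\}$ from either side, such that*

$$
C_{j,+}-C_{j,-}=P_j|h|^2,\qquad P_1C_2-P_2C_1=-\frac1{2\pi i}.
$$

*The matrices $T_+=(P_jh,\;C_j/h)_{j=1,2}$ in the upper half-plane and $T_-=(-C_j/h^*,\;P_jh^*)_{j=1,2}$ in the lower half-plane are $O\big((|z|+|\operatorname{Im}z|^{-1})^M\big)$ for some $M$.*

**Proof of Theorem 4(a).** For odd $\kappa$ the function $\hat w=|h|^2$ has a rational logarithmic derivative on the real axis. With $Y=(P_j,C_j)_{j=1,2}$, the matrix $Y\hat w^{\sigma_3/2}$ has piecewise constant jumps. Hence $Y'Y^{-1}+\frac{\hat w'}{2\hat w}Y\sigma_3Y^{-1}$ is single valued. By Proposition 7 and (3.1) it has at most poles, including at $0$ and $\infty$. It is thus rational, and it is the coefficient matrix of the required system. ∎

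**Proof of Theorem 4(b).** The ratio $h/h^*$ continues from the positive and the negative axis to two different functions,

$$
r_R=e^{-i\pi\alpha}B(z)\,e^{2iz^\kappa},\qquad r_L=e^{i\pi\alpha}B(z)\,e^{-2i(-z)^\kappa},\qquad B=\prod_f\frac{\hat m_f-iz}{\hat m_f+iz}.
$$

In the upper half-plane their quotient is

$$
\varrho=r_L/r_R=e^{2\pi i\alpha}\exp\big(-2i(1+e^{-i\pi\kappa})z^\kappa\big).
\tag{4.1}
$$

It is nonconstant precisely when $\kappa$ is not an odd integer.

The jump relation for the $C_j$ says that

$$
T_R:=T_+E_-(-r_R)=T_-E_+(-1/r_R)
\tag{4.2}
$$

on the positive axis. So $T_R$ is holomorphic for large $z$ in $|\arg z|<\pi/\kappa$. In this sector $r_R$ is exponentially small above the axis and $1/r_R$ below it, and (3.1) shows that $T_R$ is moderate. In the same way $T_L=T_+E_-(-r_L)$ is moderate in $|\arg z-\pi|<\pi/\kappa$.

In the variable $x=z^\kappa$ these two sectors are wide. So are both half-planes, because $\kappa>1$. Let $\mathcal R$ be the ring generated over $\mathbb C(z)$ by $z^\kappa$ and all $e^{\lambda z^\kappa}$. By Lemma 6(ii), the matrices $T_+$, $T_R$, $T_-$ and $T_L$ are annihilated by one and the same ideal $\mathfrak p$ of differential polynomials over $\mathcal R$ in the entries of a matrix $X$. Consequently $\mathfrak p$ is stable under the three substitutions

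$$
X\mapsto XE_-(-r_R),\qquad X\mapsto XE_-(-r_L),\qquad X\mapsto XE_+(-1/r_R).
\tag{4.3}
$$

For a traceless matrix $A$ over $\mathcal R$, let $D_A$ be the $\mathcal R$-linear derivation that commutes with $d/dz$ and has $D_AX=XA$. Since $[D_A,D_B]=D_{[A,B]}$, the matrices with $D_A\mathfrak p\subset\mathfrak p$ form a complex Lie algebra $\mathfrak g$.

Apply one of the substitutions (4.3) $n$ times to an element of $\mathfrak p$. The result is a polynomial in $n$ with values in $\mathfrak p$, so its linear coefficient lies in $\mathfrak p$. With $e_\pm=E_\pm(1)-1$, this shows that $r_Re_-$, $r_Le_-$ and $r_R^{-1}e_+$ belong to $\mathfrak g$. The commutator of the last two is $\pm\varrho\sigma_3$. Further commutators give

$$
\varrho^n\sigma_3\in\mathfrak g,\qquad \varrho^nr_R\,e_-\in\mathfrak g\qquad\text{for all }n\ge1 .
$$

Write $T_+=(a_j,b_j)_{j=1,2}$. Suppose that $a_1,a_2$ satisfy a nonzero equation $\Phi\in\mathfrak p$, and choose one of minimal total degree. Let $K$ be its order, and let $\Phi_{jk}$ be its derivative with respect to $a_j^{(k)}$, evaluated at $(a_1,a_2)$. Applying the above elements of $\mathfrak g$ to $\Phi$ gives

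$$
\sum_{j,k}\Phi_{jk}\,(fa_j)^{(k)}=0\quad(f=\varrho^n),\qquad \sum_{j,k}\Phi_{jk}\,(fb_j)^{(k)}=0\quad(f=\varrho^nr_R).
$$

These are two linear differential equations for $f$. By (4.1) each has infinitely many independent solutions, so all their coefficients vanish. The top coefficients give

$$\Phi_{1K}a_1+\Phi_{2K}a_2=0,\qquad \Phi_{1K}b_1+\Phi_{2K}b_2=0 .$$

Since $\det T_+\ne0$, we get $\Phi_{1K}=\Phi_{2K}=0$. This contradicts minimality.

Thus $a_1,a_2$ are differentially independent. So are $\psi_j=a_j/\sqrt{r_R}$, because $r_R$ is differentially algebraic. ∎

## 5 The string equation

For even $\kappa$, the string equation of [3] gives both (b) and (c) of Theorem 1. We now assume that $\nu=\kappa/2$ is not an integer and derive a contradiction from (b) or (c).

Put $R_n=r_n^2$. Multiplying an equation over all sign changes of the $r_j$ turns it into an equation in the $R_j$. Let $\mu(t)=\int w_t\,d\lambda$. The even moments are $(-\partial_t)^j\mu$. Hence $R_n$ is a rational function of $\mu$ and its derivatives, homogeneous of degree zero, with Hankel determinants in the denominator. It obeys the Volterra equation

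$$
\partial_tR_n=R_n(R_{n-1}-R_{n+1}).
\tag{5.1}
$$

We first rewrite (b). There are only countably many choices of length, degree and progression $\mathcal N$, so one choice serves for uncountably many $t$. For these $t$ a fixed finite set of monomials in $n,R_n,\dots,R_{n+k}$ is linearly dependent as functions of $n\in\mathcal N$. Equivalently,

$$
\text{all maximal minors of the matrix of their values vanish.}
\tag{5.2}
$$

The minors are analytic in $t$, so (5.2) holds identically in $t$.

Replacing $\mu(t)$ by $c\mu(Lt)$ replaces $R_n(t)$ by $LR_n(Lt)$. This preserves both (5.2) and (c). We may therefore take $g=1$, using a complex $L$ if $g<0$.

### The Stokes phenomenon of the moments

**Lemma 8.** *Let $\omega=e^{2\pi i\nu}$. There are functions $\mu_0,\mu_1$, holomorphic for large $t$ in some sector, with*

$$
\mu_j(t)=t^{-1/2}\Big(\Gamma(\tfrac12)-\omega^j\,\Gamma(\tfrac12+\nu)\,t^{-\nu}+O(|t|^{-2\nu})\Big),
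\tag{5.3}
$$

*such that every homogeneous differential polynomial over $\mathbb C[t]$ that vanishes at $\mu$ vanishes on their linear span.*

*Proof.* Let $I(\eta)=\int_0^\infty Y^{b-1}e^{-Y-\eta Y^p}dY$ with $p>1$. Then

$$
\mu(t)=p\,I(t)\quad\big(\nu<1;\ p=\tfrac1\nu,\ b=\tfrac1{2\nu}\big),\qquad
\mu(t)=t^{-1/2}I(t^{-\nu})\quad\big(\nu>1;\ p=\nu,\ b=\tfrac12\big).
$$

Set $\eta=e^{i\pi}T^{1-p}/p$ and $Y=Tv$. The exponent becomes $-Tf(v)$, with $f(v)=v-v^p/p$. At a critical point $f=Av$ and $|v|=1$, where $A=1-1/p$.

For a direction $\vartheta$, let $\gamma_j$ be the curve that leaves $v=0$ with argument $2\pi j-\vartheta$ and along which $e^{i\vartheta}f$ increases from $0$. Let $\gamma_*$ be the curve through $v=1$ on whose two halves $e^{i\vartheta}(f-A)$ increases from $0$. Call such a curve *admissible* if it runs into no further critical point and not into the origin. For admissible curves put

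$$
I_j^\vartheta=T^b\int_{\gamma_j}v^{b-1}e^{-Tf}dv,\qquad J^\vartheta=T^b\int_{\gamma_*}v^{b-1}e^{-T(f-A)}dv .
$$

Up to the factor $T^b$, these are Laplace transforms in the variable $f$ or $f-A$. The transformed functions are holomorphic and of polynomial growth in a thin sector around the ray of integration. Hence $I_j^\vartheta$ and $J^\vartheta$ are moderate in a wide sector around $\arg T=\vartheta$, and

$$I_j^\vartheta\sim e^{2\pi ijb}\sum_k\frac{\Gamma(b+kp)}{k!}\,(-e^{2\pi ijp}\eta)^k .$$

The germs of the transformed functions at the origin are analytic continuations of each other as $\vartheta$ varies. Products become convolutions. Therefore a differential relation among these integrals, with sums of powers of $T$ as coefficients, holds in one admissible direction if and only if it holds in every other. This is the usual property of Borel sums.

The curve $\gamma_j$ is admissible unless $\eta'=e^{2\pi ijp}\eta$ is negative for $\arg T=\vartheta$. For $\eta'>0$ it is a ray. For $0<\arg\eta'<\pi$, consider the variable $Y'=e^{-2\pi ij}Y$. The condition $\operatorname{Im}(Y'+\eta'Y'^p)=0$ confines the curve to $-\arg\eta'/p<\arg Y'<0$, where a critical value $AY'$ cannot be real. The case $\arg\eta'<0$ is symmetric. In particular $I_0^\vartheta=I(\eta)$ for small $\vartheta>0$, and $I_0^\vartheta=I(e^{-2\pi i}\eta)$ for small $\vartheta<0$.

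At $\vartheta=0$ the curve $\gamma_*$ is $|v|^{p-1}=p\sin\phi/\sin p\phi$, with $\phi=\arg v$ and $|\phi|<\pi/p$. It is admissible. For $\vartheta=\pm0$, the curve $\gamma_0$ follows $(0,1)$ and then one of the two halves of $\gamma_*$. With a suitable orientation,

$$I_0^{+0}=I_0^{-0}+e^{-AT}J^0 .$$

Let $\Phi(I)=0$ be a differential equation whose coefficients are sums of powers of $T$. Insert the last formula and separate the exponentials by Lemma 6(i). This gives

$$
\Phi\big(I_0^{\vartheta}+\lambda e^{-AT}J^\vartheta\big)=0\qquad\text{for all }\lambda\in\mathbb C ,
\tag{5.4}
$$

first for $\vartheta=-0$. Power by power in $\lambda$, it then holds for every admissible $\vartheta$.

If $\nu<1$, equation (5.4) says that $\Phi$ vanishes on the line through $\mu_0=\mu(t)$ and $-\mu_1=\mu(e^{-2\pi i}t)$. By homogeneity it vanishes on their span. The convergent expansion of $\mu$ in $t^{-\nu}$ gives (5.3).

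If $\nu>1$, we use (5.4) near $\vartheta=\pi$. At $\vartheta=\pi$ the curve $\gamma_*$ is the positive axis, and one half of it ends at the origin. For $\vartheta=\pi\mp0$ that half passes below or above the origin and continues along $\gamma_0$ or $\gamma_1$. Both are admissible, since $\eta'=e^{\mp i\pi p}|\eta|$ is not real. Hence

$$J^{\pi-0}=J^{\pi+0}\pm e^{AT}(I_0^\pi-I_1^\pi).$$

Insert this in (5.4), separate again, and keep the term without exponentials. The result is $\Phi\big(I_0^\pi+\lambda(I_0^\pi-I_1^\pi)\big)=0$ for all $\lambda$. So we can take $\mu_j=(-1)^jt^{-1/2}I_j^\pi$. ∎

**Proof of Theorem 3.** The ratio of the $2j$-th moment to $\mu$ is a polynomial in $R_1,\dots,R_j$. The first $j$ ratios generate the same field as $R_1,\dots,R_j$.

Let $\kappa$ be rational, and put $M(\beta)=\int_0^\infty X^{\beta-1}e^{-tX-gX^\nu}dX$. Integration by parts gives

$$\beta M(\beta)=tM(\beta+1)+g\nu M(\beta+\nu).$$

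The shifts of $M$ by $\mathbb Z+\nu\mathbb Z$ therefore span a finite dimensional space over $\mathbb C(\beta,t)$. So the moments $M(j+\frac12)$ satisfy a linear recursion with coefficients polynomial in $j$ and $t$. This is the required relation.

Let $\kappa$ be irrational. A relation among the $R_j$ over $\mathbb C(t)$ would make $I$ differentially algebraic. With $\theta=\eta\partial_\eta$, choose an equation $\Phi(I,\theta I,\dots,\theta^kI)=0$ with constant coefficients and minimal degree. The term linear in $\lambda$ in (5.4) reads

$$\sum_j\Phi_j\;\theta^j(e^{-AT}J^\vartheta)=0 ,$$

where $\Phi_j$ are the partial derivatives of $\Phi$, evaluated at $I_0^\vartheta$.

By minimality, each partial derivative that is a nonzero polynomial gives a nonzero function. That function is the Borel sum of a nonzero series in $\eta$, so it behaves like $c_j\eta^{n_j}$ with $n_j\in\mathbb Z$. Each $\theta$ acting on $e^{-AT}J^\vartheta$ contributes a factor proportional to $T$. The leading terms can cancel only if $j-(p-1)n_j$ takes the same value for two different $j$. This forces $p$ to be rational, a contradiction. ∎

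### Reduction to a weight with two terms

Take $\lambda=-1-(1-\omega)L^{-\nu}$ and let $L\to\infty$ in the sector of Lemma 8. Since $\omega\neq1$, equation (5.3) shows that a multiple of $(\mu_0+\lambda\mu_1)(Lt)$ converges, locally uniformly near $t>0$, to

$$
\Gamma(\tfrac12)t^{-1/2}+\Gamma(\tfrac12+\nu)t^{-1/2-\nu}=\int e^{-t\lambda^2}\big(1+|\lambda|^\kappa\big)\,d\lambda .
\tag{5.5}
$$

After clearing denominators, (5.2) and the equations in (c) are homogeneous differential equations for $\mu$. By Lemma 8 they hold on the span, and they pass to the limit. In case (c) we normalize the coefficient vector of $F_n$ and take a convergent subsequence.

From now on $R_n$ refers to the weight in (5.5). For this weight $tR_n$ is a rational function of $t^{-\nu}$, so (5.2) gives a linear dependence over $\mathbb C(t^{-\nu})$. In both cases we obtain the following.

> $(*)$ For all large $n\in\mathcal N$, the functions $R_n,\dots,R_{n+k}$ satisfy a nontrivial polynomial equation whose coefficients are polynomials in $t$ and $t^{-\nu}$. All degrees are bounded independently of $n$.

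Let $k_N(t)=K_N(0,0)$ for this weight. The Christoffel–Darboux formula gives $\partial_tk_N=R_N\,p_N(0)^2$ for even $N$. Equation (5.1) gives $\partial_t\log p_N(0)^2=R_{N+1}-R_N$. Hence

$$
\partial_t^2k_N=(R_{N-1}-R_N)\,\partial_tk_N\qquad(N\text{ even}).
\tag{5.6}
$$

**Lemma 9.** *If $(*)$ holds, then for infinitely many $N$ the function $k_N$ satisfies a nonzero polynomial differential equation with constant coefficients, of order and degree bounded independently of $N$.*

*Proof.* To keep track of the bounds we take an ultrapower of the field of meromorphic functions of $t$, along a nonprincipal ultrafilter on $\mathcal N$. Let $\mathbb C^\sharp$ be the corresponding ultrapower of $\mathbb C$, and put $\mathfrak b=\mathbb C^\sharp(t,t^{-\nu})$. Let $\rho_j\neq0$ be the class of $(R_{n+j})_n$, for $j\in\mathbb Z$. These elements satisfy (5.1).

By $(*)$ there are two disjoint windows of indices in which the $\rho_j$ are algebraically dependent over $\mathfrak b$. Shrink each to a minimal window $[i,j]$, and take a relation $F$ of minimal degree in it. Then $\partial F/\partial\rho_i$ and $\partial F/\partial\rho_j$ are nonzero.

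By (5.1), the $m$-th derivative of the relation involves only the window $[i-m,j+m]$. It is linear in the two outermost variables, with nonzero coefficients. So each sufficiently distant $\rho_M$ is a rational function of the $\rho_l$, $l\neq M$, with $l$ between $M$ and its mirror image $i+j-M$.

Use the right window for large positive $M$ and the left window for large negative $M$. Then every distant $\rho_M$ is expressed through variables strictly closer to the midpoint between the centers of the two windows. The differential field $\mathfrak b(\rho_j:j\in\mathbb Z)$ is therefore finitely generated.

Let $N$ be whichever of $n,n+1$ is even. By (5.6), adjoining the class of $k_N$ and its derivatives keeps the transcendence degree over $\mathbb C^\sharp$ finite. So this class satisfies a nonzero differential equation over $\mathbb C^\sharp$. Łoś's theorem gives the claim. ∎

### The large-$N$ limit

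We claim that

$$
k_N(s^2/2N)\longrightarrow\mathsf k(s)
\tag{5.7}
$$

locally uniformly in a complex neighborhood of $s>0$. Recall that $k_N$ is the supremum of $|P(0)|^2$ over polynomials of degree less than $N$ and unit norm.

The weight dominates $e^{-t\lambda^2}$. For $t=s^2/2N$, the Gaussian kernel converges locally uniformly on $\mathbb C^2$ to $\sin s(z-\zeta)/\pi(z-\zeta)$. The extremal polynomials thus form a normal family. By Fatou's lemma their limits lie in the unit ball of $H_s$. This proves $\limsup k_N\le\mathsf k(s)$.

Conversely, Fourier transforms of functions in $C_c^\infty(-s,s)$ are dense in $H_s$, by dilation and mollification. Expand $e^{iq\lambda}$ in the orthonormal polynomials of $e^{-t\lambda^2}$. The squared moduli of the coefficients are $\sqrt{\pi/t}$ times Poisson probabilities with mean $Nq^2/s^2$. For $|q|\le s'<s$ the tail $n\ge N$ is exponentially small, while the factor $1+|\lambda|^\kappa$ costs only powers of $n$ and $N$. Truncation therefore approximates each of these transforms, both in norm and at $\lambda=0$. This proves the lower bound.

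Finally, rescaling $\lambda$ shows that $k_N(t)=\sqrt t\,\langle e,(1+t^{-\nu}M_N)^{-1}e\rangle$, with a vector $e$ and a positive matrix $M_N$ independent of $t$. So $|k_N(t)|\le\sqrt2\,k_N(|t|)$ near the positive axis, and Vitali's theorem gives (5.7).

**Proof of Theorem 1, given Theorem 5.** Rescale $t$ by $2N$ in the equations of Lemma 9, normalize their coefficient vectors, and pass to a subsequence. By (5.7), $\mathsf k$ is differentially algebraic. This contradicts Theorem 5. ∎

**Proof of Corollary 2.** The minors in (5.2) are real analytic on the connected parameter domain. If the exceptional set had positive measure, one system (5.2) would hold identically. Put $\alpha=0$, send the masses to infinity, and send all couplings except $g_2>0$ and the relevant $h_j>0$ to zero. This gives statement (b) of Theorem 1 for $\kappa=\kappa_j$, which is false. ∎

Theorem 1 also excludes Painlevé equations in the coupling. Consider $R_N$ or $\partial_t^2\log Z_N=R_N(R_{N-1}+R_{N+1})$, where $Z_N$ is the partition function of (2.2). By (5.1), each successive derivative brings in a new variable $R_j$. A differential equation of bounded order and degree for all large $N$ would therefore give (c).

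## 6 The fractional Laplacian on an interval

We now prove Theorem 5. In this section primes denote $\partial_s$. The reduction to an integral equation on a ray follows the method of Ukai [17] and of Chigansky and Kleptsyna [18]. We use it to compute Stokes automorphisms.

### An integral equation

Let $w_\pm(y)=1+e^{\pm i\pi\kappa/2}y^\kappa$ and

$$
S(y)=\exp\Big(\frac1\pi\int_0^\infty\frac{\log(1+y^\kappa v^\kappa)}{1+v^2}\,dv\Big).
$$

Rotating the contour shows that $S$ is holomorphic and nonzero for $|\arg y|<\pi/2+\pi/\kappa$. In closed subsectors $|S|\asymp(1+|y|)^{\kappa/2}$. The Poisson formula gives $|S(i\xi)|^2=1+|\xi|^\kappa$, and hence

$$S(y)S(e^{\pm i\pi}y)=w_\pm(y).$$

This continues $S$ meromorphically to the Riemann surface of the logarithm. Put

$$
m(y)=\frac{S^2}{2\pi i}\Big(\frac1{w_-}-\frac1{w_+}\Big)=\frac{\sin(\pi\kappa/2)}{\pi}\,\frac{y^\kappa S^2}{w_+w_-}.
$$

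All poles of $m$ lie on $|y|=1$. Away from them, $|m|\le C\min(1,|y|^\kappa)$ in sectors of bounded opening. The functional equation of $S$ gives

$$
m(y)\,m(e^{i\pi}y)=\frac{c\,y^{2\kappa}}{w_-(y)\,w_+(e^{i\pi}y)},\qquad c\ne0 .
$$

At $y_0=e^{i(\pi/2-\pi/\kappa)}$ we have $w_-=0$, $w_+=1-e^{i\pi\kappa}\neq0$, and $S$ is regular and nonzero. Therefore:

> $(**)$ $m(y)$ has a simple pole at $y_0$, and $m(e^{i\pi}y)$ is either regular and nonzero at $y_0$ or has a simple pole there.

For a ray $\ell=e^{i\vartheta}\mathbb R_+$ that is free of poles, consider

$$
\varphi+\mathcal K\varphi=1,\qquad (\mathcal K\varphi)(y)=\int_\ell\frac{m(v)e^{-2sv}\varphi(v)}{y+v}\,dv .
\tag{6.1}
$$

On bounded functions $\|\mathcal K\|=O(|s|^{-\kappa})$, in closed subsectors of $|\arg s+\vartheta|<\pi/2$. So for large $s$ there is a unique solution $\varphi_\ell(s,y)$. It is holomorphic for $y\notin-\ell$ and tends to $1$ as $s\to\infty$.

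Turning $\ell$ slightly shows that $\varphi_\ell$ is bounded up to the cut, and that it is moderate in a wide $s$-sector. Put $\psi(y)=e^{-sy}\varphi(y)$. Then $\psi(-y)$ jumps by $2\pi i\,m(y)\psi(y)$ as $y$ crosses $\ell$ clockwise.

Let $U=2\big(\int_\ell m\,e^{-2sv}\varphi\,dv\big)'$ and $D=\partial_s^2-2y\partial_s$. Direct differentiation gives $D\mathcal K\varphi=\mathcal KD\varphi-U$. Hence $D\varphi=U\varphi$, that is,

$$
\psi''=(U+y^2)\psi,\qquad \Psi=\begin{pmatrix}\psi(y)&\psi(-y)\\ \psi'(y)&\psi'(-y)\end{pmatrix},\qquad\det\Psi=2y .
\tag{6.2}
$$

We also need to add point masses $c_j\delta_{y_j}$ to the measure $m\,dv$. In terms of $\psi$, the kernel of (6.1) is $e^{-s(y+v)}/(y+v)$. Its resolvent kernel has $s$-derivative $-\psi(y)\psi(v)$, so it equals

$$W(y,v)=\frac{\psi'(y)\psi(v)-\psi(y)\psi'(v)}{v^2-y^2}.$$

The finite rank perturbation is thus solved by the double commutation formulas [19]:

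$$
\tilde U=U-2\Big(\log\det\big(\delta_{ij}+c_iW(y_i,y_j)\big)\Big)'',\qquad
\tilde\psi(y)=\psi(y)-\frac{c_1\psi(y_1)W(y,y_1)}{1+c_1W(y_1,y_1)} .
\tag{6.3}
$$

The second formula is written for a single mass.

### The relation to $\mathsf k$

Take $\ell=\mathbb R_+$, which is free of poles, and let $s>0$ be large. Add masses at the poles $y_j$ of $S^2/w_-$ in the open first quadrant and of $S^2/w_+$ in the open fourth quadrant. Let $c_j$ be minus the residue. For $\operatorname{Re}y\ge0$ and $\pm\operatorname{Im}y>0$ define

$$
A(y)=\frac{\tilde\psi(-y)}{S(y)}+\frac{\tilde\psi(y)S(y)}{w_\mp(y)} .
$$

By the choice of $m$ and $c_j$, the jump on the positive axis and the poles cancel. On the imaginary axis $A=\tilde\psi(-y)/S(y)+\tilde\psi(y)/S(-y)$ is even. So $A$ extends to an even entire function of exponential type $s$, and $A''=(\tilde U+y^2)A$.

For $\eta>0$ the function

$$k(y,\eta)=\frac{A'(y)A(\eta)-A(y)A'(\eta)}{y^2-\eta^2},\qquad y=i\xi,$$

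lies in $H_s$. Let $F$ be an even transform of a function in $C_c^\infty(-s,s)$, regarded as a function of $y$. Use the symmetry $y\to-y$, close the contour in $\operatorname{Re}y>0$, and apply (6.2):

$$
\int kF\,(1+|\xi|^\kappa)\,d\xi=2\int F(y)S(y)\,\frac{\tilde\psi'(y)A(\eta)-\tilde\psi(y)A'(\eta)}{y^2-\eta^2}\,d\xi=4\pi F(\eta).
$$

Hence $k/4\pi$ is the reproducing kernel of the even part of $H_s$. Since $k'=A(y)A(\eta)$, we obtain

$$
\mathsf k'=\frac{A(0)^2}{4\pi},\qquad \tilde U=\frac{A''(0)}{A(0)},
$$

where $A(0)\to2$ as $s\to\infty$.

Suppose $\mathsf k$ is differentially algebraic. Then so is $\tilde U$. Insert (6.3) into its equation and clear the denominator. The result is a polynomial in the $e^{-2sy_j}$, with coefficients moderate in a wide sector. All $\operatorname{Re}y_j$ are positive, so Lemma 6(i) shows that $U$ satisfies the same equation. It remains to prove that $U$ is hypertranscendental.

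### Stokes automorphisms

Call a ray *critical* if it contains a pole of $m$ or projects onto a ray through $\pm y_0$. The critical rays form a discrete set. For any other ray $\ell$, let $\mathbb F_\ell$ be the field generated over $\mathbb C(s)$ by

$$Z=e^{-sy_0}\qquad\text{and all}\qquad \partial_s^i\partial_y^j\varphi_\ell(s,\pm y_0).$$

It contains $U$ and the Taylor coefficients of $\Psi$ at $y_0$.

Let $\ell$ and $\ell'$ lie just before and just after a critical ray, in the counterclockwise sense. We can replace them by two contours that follow the critical ray and differ only by a small circle around its point of modulus one. Hence the derivatives of $\varphi_\ell$ and $\varphi_{\ell'}$ at $\pm y_0$ differ by exponentially small terms, in the half-plane of $s$ common to both sectors. By Lemma 6(ii), matching the generators defines a differential isomorphism $\mathbb F_\ell\cong\mathbb F_{\ell'}$. We use these isomorphisms to identify all the $\mathbb F_\ell$ with one field $\mathbb F$.

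Automorphisms of $\mathbb F$ act on Laurent series in $y-y_0$ coefficient by coefficient. By Lemma 6(i), the substitution $Z\mapsto aZ$ is a differential automorphism $\Theta_a$, and

$$\Theta_a\Psi=\Psi\operatorname{diag}(a,a^{-1}).$$

Now cross the critical ray through $y_0$. By $(**)$ the pole is simple, so the residue theorem turns the equation on $\ell$ into the equation on $\ell'$ with one point mass. For $y$ near $y_0$, the entry $\psi(-y)$ also picks up the residue at $v=y$. With (6.3) this gives

$$\Psi_\ell=Q_1\Psi_{\ell'}E_+(m_1),\qquad m_1=-2\pi i\,m(y),$$

where $Q_1$ has determinant one and is linear in $(y^2-y_0^2)^{-1}$ with coefficients in $\mathbb F_{\ell'}$.

The same argument applies in reverse, so $\mathbb F_\ell$ and $\mathbb F_{\ell'}$ coincide as fields of functions. Comparing this with the identification above defines a differential automorphism $\mathsf S_1$ of $\mathbb F$. The critical ray through $e^{i\pi}y_0$ carries at most a simple pole and gives $\mathsf S_2$ in the same way. Thus

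$$
\mathsf S_1\Psi=Q_1\Psi E_+(m_1),\qquad \mathsf S_2\Psi=Q_2\Psi E_-(m_2),\qquad m_2=-2\pi i\,m(e^{i\pi}y).
$$

Any word $\gamma$ in $\mathsf S_1^{\pm1}$, $\mathsf S_2^{\pm1}$ and the $\Theta_a$ therefore satisfies

$$
\gamma\Psi=Q_\gamma\Psi G_\gamma,\qquad Q_\gamma\in SL_2\big(\mathbb F[(y^2-y_0^2)^{-1}]\big),
\tag{6.4}
$$

where $G_\gamma$ is the corresponding word in $E_+(m_1)^{\pm1}$, $E_-(m_2)^{\pm1}$ and the diagonal matrices.

**Lemma 10.** *If $\gamma U=U$, then $G_\gamma$ has no pole at $y_0$.*

*Proof.* The Taylor series $\gamma\Psi$ and $\Psi$ solve the same system $\Psi'=\mathcal A\Psi$, with $\mathcal A=\begin{pmatrix}0&1\\U+y^2&0\end{pmatrix}$. So $\gamma\Psi=\Psi C$ for a Taylor series $C$ independent of $s$. By (6.4), $Q=Q_\gamma$ satisfies $Q'=[\mathcal A,Q]$.

Multiplying $Q_{12}$ by a power of $y^2-y_0^2$ gives a polynomial $b(s,y)$ in $y^2$ with

$$b'''=4(U+y^2)b'+2U'b .$$

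Comparing powers of $y^2$ shows that the leading coefficient of $b$ is constant. Each further coefficient is obtained from the previous one by differentiation, multiplication by $U$ or $U'$, and integration. So $b$ is moderate in the wide sector belonging to $\ell$.

For $y$ off the line through $\ell$, the general solution of the third order equation is

$$a_1\psi(y)^2+a_2\psi(y)\psi(-y)+a_3\psi(-y)^2 .$$

Lemma 6(i) forces $a_1=a_3=0$. Then $a_2(y)=\lim_{s\to\infty}b(s,y)$ is a polynomial in $y$. If $b\neq0$, the product $\psi(y)\psi(-y)=b/a_2$ is rational in $y$. This is impossible, since it jumps by $2\pi i\,m\psi(y)^2$ across $\ell$.

Hence $Q_{12}=0$. The equation $Q'=[\mathcal A,Q]$ then gives $Q=\pm1$, and so $G_\gamma=\pm C$. ∎

**Proof of Theorem 5.** For $a=(a_1,\dots,a_d)$ near $(1,\dots,1)$ put

$$
\gamma_a=\prod_{j=1}^d\Theta_{a_j}\mathsf S_1\Theta_{a_j}^{-1}\mathsf S_2,\qquad G_{\gamma_a}=\prod_{j=1}^dE_+(a_j^2m_1)\,E_-(m_2).
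$$

If $a\ne\tilde a$, the matrix $G_{\gamma_a}^{-1}G_{\gamma_{\tilde a}}$ reduces to an alternating product of matrices $E_\pm(x_i)$. The $x_i$ are nonzero multiples of $m_1$ and $m_2$ in turn, and at least one is a multiple of $m_1$.

One entry of such a product is the continuant of the $x_i$. It is the sum of $x_1\cdots x_n$ and of all terms obtained from it by deleting disjoint adjacent pairs. By $(**)$ each adjacent pair has a pole at $y_0$. So the full product is strictly the most singular term, and the entry has a pole. By Lemma 10, the functions $u(s,a)=\gamma_aU$ are distinct for distinct $a$.

They are rational in $a$ with coefficients in $\mathbb F$, hence meromorphic in $(s,a)$. Since the $\gamma_a$ are differential automorphisms, they satisfy every constant coefficient equation that $U$ satisfies.

Suppose $U$ satisfies such an equation of order $k$. Among the equations satisfied by the whole family, choose one of minimal order $k'\le k$ and then of minimal degree. Its derivative with respect to $u^{(k')}$ is nonzero at some point $(s_0,a_0)$. Near that point, $u(\cdot,a)$ is determined by $u,\dots,u^{(k'-1)}$ at $s_0$. This gives an injective holomorphic map from an open subset of $\mathbb C^d$ into $\mathbb C^{k'}$. Thus $d\le k$, which is absurd because $d$ is arbitrary. ∎

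## 7 Conclusions

We have shown that the exact equations of polynomial matrix models do not extend to the models of [1, 2]. At generic couplings a nonpolynomial power destroys the finite string equation. At a critical point with noninteger exponent, the wave functions and the microscopic density are hypertranscendental. In particular, for $\kappa=4/3$ they cannot be written as algebraic expressions in Bessel functions, Pearcey integrals or Painlevé functions of $\xi$.

Some questions remain open. Theorem 1 leaves a countable set of possibly exceptional couplings, and it does not decide the case of the pure Freud weight $t=0$. Theorem 4 concerns the dependence on the eigenvalue at the critical point. We have not studied differential equations in a double scaling parameter. It would also be interesting to treat the real exponents at the spectral edge found in [20].

## Appendix A: The microscopic limit at criticality

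We prove Proposition 7. The comparison function below is built by the standard discretization of a logarithmic potential [21].

Let $\nu_N$ have density $N\delta\rho(\delta x)$. This density is at most $C|x|^{\kappa-1}$ and converges to $\frac\kappa\pi|x|^{\kappa-1}$. Put

$$g_N(z)=\int_0^\infty\log(1-z^2/x^2)\,d\nu_N(x).$$

Let $q_N$ be the even polynomial obtained by integrating the Taylor terms of the logarithm of degree less than $\kappa$. By dominated convergence,

$$g_N-q_N\to(-iz)^\kappa/\sin(\pi\kappa/2)$$

locally uniformly in the closed upper half-plane. Define $h_N$ like $h$, but with the exponential factor $e^{q_N-g_N}$, and set

$$w_N(x)=|x|^{2\alpha}\prod_f(1+x^2/\hat m_f^2)\,e^{2q_N(x)-NV(\delta x)} .$$

The variational conditions for the equilibrium measure give $w_N\le|h_N|^2$, with equality on the support of $\nu_N$. The support contains $[-L,L]$, where $L=c/\delta$.

Let $\mathcal P_N\subset L^2(w_N)$ be the space of functions $e^{-q_N}p$ with $\deg p<N$, and let $\mathcal K_N$ be its reproducing kernel. The rescaled kernel of the ensemble is $\mathcal K_N(\xi,\zeta)\sqrt{w_N(\xi)w_N(\zeta)}$.

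**Upper bound.** Let $F=e^{-q_N}p$ have unit norm. By the maximum principle, $|pe^{-g_N}|$ attains its maximum over $\mathbb C$ on the support. In the variable $\lambda$, the potential of $\rho$ is Hölder continuous with exponent $\frac12$, and $V$ is locally Lipschitz. Cauchy's estimate then shows that $|p|^2e^{-NV}$ stays comparable to its value at the maximum on a $\lambda$-interval of length $cN^{-2}$. Hence $|pe^{-g_N}|\le N^C$ everywhere.

Consider $Fh_N$ on the upper half-disc of radius $L$. It has $L^2$ norm at most one on the diameter and is at most $N^{C'}$ on the arc. Seen from a bounded region, the arc has harmonic measure $O(\delta)$, and $\delta\log N\to0$. Subharmonicity of $\log(1+|Fh_N|^2)$ and Jensen's inequality give

$$
|F(z)h_N(z)|^2\le\frac1{\pi\operatorname{Im}z}\,(1+o(1))+o(1),
\tag{A.1}
$$

uniformly in $F$ and for bounded $z$. By reflection and (3.1), the kernels $\mathcal K_N$ form a normal family.

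**A comparison function.** Define $x_k$ by $\nu_N[0,x_k]=k$ for $1\le k\le N/2$, so that $x_k\to(\pi k)^{1/\kappa}$. The function $D(x)=\nu_N[0,x]-\#\{k:x_k\le x\}$ lies in $[0,1)$ and is $O(x^\kappa)$ at the origin. Integration by parts gives

$$
\sum_k\log\Big|1-\frac{z^2}{x_k^2}\Big|-\operatorname{Re}g_N(z)=\int_0^\infty D(x)\operatorname{Re}\Big(\frac1{x-z}+\frac1{x+z}-\frac2x\Big)dx .
$$

Off the real axis this is at most $C\log(2+|z|+|\operatorname{Im}z|^{-1})$ in absolute value.

For real $z\geq1$ the integral is a principal value, and it is bounded above by $C\log(2+z)$. To see this, note that $D$ jumps only downward. The range $|x-z|<\epsilon=(2+z)^{-\kappa}$ therefore contributes at most $\int_0^\epsilon\nu_N[z-u,z+u]\,du/u\le C$.

Now fix a large $M_0$ and set

$$G_N=e^{-q_N}\prod_{k>M_0}(1-z^2/x_k^2)\in\mathcal P_N .$$

The estimates above and (3.1) show that the $G_N$ form a normal family, with

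$$
G_N(0)=1,\qquad\|(x+i)^2G_N\|\le C,\qquad|G_Nh_N|\ge c\,\big(|z|+|\operatorname{Im}z|^{-1}\big)^{-M} .
\tag{A.2}
$$

In particular $\mathcal K_N(0,0)\ge c>0$.

**The limit.** Pass to a subsequence along which $\mathcal K_N\to\mathcal K$ and $G_N\to G$. Write $\psi_j^{(N)}=P_{j,N}\sqrt{w_N}$. By parity,

$$
P_{1,N}(z)=z\,\mathcal K_N(z,0),\qquad
P_{2,N}(z)=\frac{(z+\zeta)\mathcal K_N(-z,\zeta)-(z-\zeta)\mathcal K_N(z,\zeta)}{2P_{1,N}(\zeta)} .
$$

Fix a real $\zeta\neq0$ with $\mathcal K(\zeta,0)\ne0$. Then $P_{j,N}\to P_j$ locally uniformly and $\|P_{j,N}/(x+i)\|\le C$. By (A.1), $P_jh$ obeys the bound in Proposition 7. Define

$$
C_j(z)=\frac1{2\pi i\,G(z)}\int\frac{P_j(x)G(x)|h(x)|^2}{x-z}\,dx .
$$

The integral is $O(|\operatorname{Im}z|^{-1})$ by the Cauchy–Schwarz inequality. So (A.2) gives the bound on $C_j/h$. The bounds in the lower half-plane follow by reflection, and the jump relation is Plemelj's formula.

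By (A.2), the tails of the corresponding integrals at finite $N$ are uniformly small. Two finite-$N$ identities therefore pass to the limit. The first is the orthogonality of $P_{j,N}$ to $G_N/(x\mp x_k)$. It shows that the zeros of $G$, which are real and simple, produce no poles of $C_j$. The second is the reproducing property, which gives

$$
P_1C_2-P_2C_1=-\frac1{2\pi i\,G(z)}\int\mathcal K(z,x)G(x)|h(x)|^2dx=-\frac1{2\pi i}.
$$

This completes the proof. ∎
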